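# A Short Proof of the 2-Approximation for Two-stage Robust Min-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-stage robust min-cut problem on undirected graphs, where each of $k$ listed scenarios specifies one terminal and its own inflation factor. The main theorem of Golovin, Goyal, Polishchuk, Ravi and Sysikaski [3] states that a guess and prune algorithm is a 2-approximation for this problem. Their proof is a charging argument on a Gomory–Hu tree. We prove the same theorem, for the same algorithm, by one greedy selection and one double count. The proof uses no cut trees, laminar families, uncrossing or submodularity. Its only lemma also yields a 2-approximation for the stochastic version of the problem, for which [3] gives the factor 4.

## 1 Introduction

In a two-stage min-cut problem, a root must be separated from a terminal that is not known in advance. Edges can be deleted now at their basic cost, or at an inflated cost once the terminal is revealed. A natural strategy is to cut off the expensive terminals now and postpone the rest. Golovin et al. [3] show that this strategy comes within a factor 2 of the optimal worst-case cost.

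The difficulty is that an optimal first stage may make many terminals cheaper to cut off without separating any of them. One has to show that if deleting an edge set $F$ at least halves the min-cut value of each of several terminals, then they can all be separated from the root together at twice the cost of $F$. Earlier proofs derive this from the laminar structure of minimum cuts. We derive it from two elementary facts: deleting edges never merges components, and an edge has two ends.

### 1.1 Model and Notations

The input is an undirected graph $G=(V,E)$ with costs $c:E\to\mathbb{R}_{\ge0}$, a root $r$, and $k$ scenarios. Scenario $i\in[k]=\{1,\dots,k\}$ has a terminal $t_i\ne r$ and an inflation factor $\sigma_i>0$. The terminals need not be distinct. A *feasible solution* consists of a first-stage set $F\subseteq E$ and second-stage sets $F_1,\dots,F_k\subseteq E$ such that deleting $F\cup F_i$ separates $t_i$ from $r$ for every $i$.

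**Robust min-cut problem.** Find a feasible solution minimizing
$$c(F)+\max_{i\in[k]}\ \sigma_i\,c(F_i). \tag{1.1}$$

**Stochastic min-cut problem.** Given also scenario probabilities $p_1,\dots,p_k$, find a feasible solution minimizing
$$c(F)+\sum_{i\in[k]}p_i\sigma_i\,c(F_i). \tag{1.2}$$

For $I\subseteq[k]$, let $\lambda(I)$ be the minimum cost of an edge set separating $r$ from all $t_i$, $i\in I$, in $G$. In particular $\lambda(\emptyset)=0$. We write $\lambda_i=\lambda(\{i\})$ and $[0]=\emptyset$. For $W\subseteq V$, the boundary $\delta(W)$ is the set of edges of $G$ with exactly one end in $W$.

### 1.2 Our Contributions

1. We give a short, self-contained proof that the algorithm of [3] is a 2-approximation for the robust problem (Theorem 2.2). This is Theorem 2.4 of [3] at full strength, with arbitrary undirected graphs and scenario-dependent inflation factors.

   The proof in [3] builds a Gomory–Hu tree of the graph left by the optimal first stage and extracts disjoint minimum cuts from it. It then proves an inequality for each cut and charges first-stage edges according to the number of cuts they cross. We instead delete the optimal second-stage sets one after another, skipping any terminal that is already cut off. The selected terminals automatically land in different components, and adding up the boundaries of these components and that of the root finishes the proof.

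2. As a by-product, we obtain a 2-approximation for the stochastic problem using $2k+1$ minimum cut computations (Theorem 3.2). The factor 4 in [3] comes from a 0-1 program that loses a factor 2 and an LP rounding that loses another. Our lemma reproves the first bound. The second loss is avoidable because the program is itself a minimum cut problem.

The shortest path results of [3] are independent of its min-cut theorem, and we do not treat them.

### 1.3 Related Work

Dhamdhere et al. [2] introduced the demand-robust model and obtained $O(\log n)$-approximations for both problems above, where $n=|V|$. Khandekar et al. [9] proved that the robust problem is APX-hard. The guess and prune algorithm is due to Golovin, Goyal and Ravi [4], who proved the factor $1+\sqrt2$ using Gomory–Hu trees [5].

The closest work consists of the two proofs of the factor 2 that we know. One is the proof in [3] described above. The other, by Polishchuk and Sysikaski [10], is stated for a uniform inflation factor. It starts from the same laminar family and runs an induction over its maximal members, tracking four classes of boundary edges. Gomory–Hu arguments also underlie the extensions to implicitly given scenarios [6] and to multiple stages [7]. Hershkowitz et al. [8] use the stochastic relaxation of [3] for an expected-maximum objective.

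Both ingredients of our proof have precedents. Moving second-stage sets of an optimal solution into the first stage, one scenario at a time, is the idea behind the structural lemma of [2], although the selection rule there is different. The double count is the one Dahlhaus et al. [1] use to compare isolating cuts with a multiway cut, and the fact that an edge borders at most two disjoint sets also appears in [3, 4, 10]. Our observation is that the greedy selection produces a multiway cut, so that this count is all that is needed.

**Outline.** Section 2 proves the theorem for the robust problem. Section 3 treats the stochastic problem.

## 2 Two-stage Robust Min-Cut

Postponing scenario $i$ costs at most $\sigma_i\lambda_i$. The algorithm of [3, 4] cuts off in the first stage those terminals for which this quantity exceeds a threshold. After sorting, every threshold selects a prefix of the scenarios, so it suffices to try all prefixes.

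> **Algorithm $\mathcal A_{\mathsf{RMC}}$**
>
> 1. Number the scenarios so that $\sigma_1\lambda_1\ge\dots\ge\sigma_k\lambda_k$.
> 2. For each $j=0,\dots,k$, form a candidate solution:
>    - first stage: a minimum cut $A$ separating $r$ from $\{t_1,\dots,t_j\}$ in $G$;
>    - second stage for scenario $i$: a minimum $r$-$t_i$ cut $A_i$ in $G\setminus A$.
> 3. Return a candidate with the smallest value of (1.1).

**Fig. 1** The guess and prune algorithm of [3, 4].

We first bound the cost of separating terminals whose min-cut value is at least halved by a given first stage.

**Lemma 2.1** *Let $F,F_1,\dots,F_k$ be a feasible solution, and let $I\subseteq[k]$ satisfy $\lambda_i\ge 2c(F_i)$ for all $i\in I$. Then $\lambda(I)\le 2c(F)$.*

*Proof* Start with $H=F$. While there is an $i\in I$ such that $t_i$ is connected to $r$ in $G\setminus H$, select one such $i$ and add $F_i$ to $H$. This separates $t_i$ from $r$, so no index is selected twice. Let $J\subseteq I$ be the set of selected indices. The final set
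$$H=F\cup\bigcup_{i\in J}F_i$$
separates $r$ from every $t_i$ with $i\in I$.

At the moment $i$ was selected, $t_i$ was in the component of $r$ and the previously selected terminals were not. Deleting further edges never merges components. Hence $r$ and the terminals $t_i$, $i\in J$, lie in pairwise distinct components of the final graph $G\setminus H$. Call their vertex sets $R$ and $W_i$, respectively.

The boundary $\delta(R)$ separates $r$ from all $t_i$ with $i\in I$, and $\delta(W_i)$ separates $r$ from $t_i$. All these boundaries are contained in $H$, and each edge belongs to at most two of them. Therefore
$$
\lambda(I)+\sum_{i\in J}\lambda_i
\;\le\; c(\delta(R))+\sum_{i\in J}c(\delta(W_i))
\;\le\; 2c(H)
\;\le\; 2c(F)+\sum_{i\in J}2c(F_i).
$$
Since $2c(F_i)\le\lambda_i$ for all $i\in J$, it follows that $\lambda(I)\le 2c(F)$. □

The main theorem now follows by the threshold argument of [3, 4].

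**Theorem 2.2** *Algorithm $\mathcal A_{\mathsf{RMC}}$ returns a feasible solution to the robust min-cut problem whose cost is at most twice the optimum.*

*Proof* Every candidate is feasible by construction. Let $F,F_1,\dots,F_k$ be an optimal solution and put $C=\max_i\sigma_i c(F_i)$, so that the optimum is $c(F)+C$. By the ordering in Step 1, the set of *costly* scenarios
$$I=\{i\in[k]:\sigma_i\lambda_i>2C\}$$
equals $[j]$ for some $j\in\{0,\dots,k\}$. Let $A,A_1,\dots,A_k$ be the candidate for this $j$.

Each $i\in I$ has $\lambda_i>2C/\sigma_i\ge 2c(F_i)$, so Lemma 2.1 gives $c(A)=\lambda(I)\le2c(F)$. In the second stage, $c(A_i)=0$ for $i\in I$, while $\sigma_i c(A_i)\le\sigma_i\lambda_i\le2C$ for $i\notin I$. This candidate therefore costs at most $2c(F)+2C$, and the returned one costs no more. □

The algorithm performs $O(k^2)$ minimum cut computations, so it runs in polynomial time.

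**Remark.** The constant in the conclusion of Lemma 2.1 is best possible. In the unit-cost triangle on $r,t_1,t_2$, take $F=\{t_1t_2\}$ and $F_i=\{rt_i\}$. Then $\lambda_i=2=2c(F_i)$ and $\lambda(\{1,2\})=2=2c(F)$.

## 3 Two-stage Stochastic Min-Cut

This section is an application of Lemma 2.1 and is not needed for Theorem 2.2. Following [3], we charge the full amount $p_i\sigma_i\lambda_i$ for each scenario whose terminal is not separated in the first stage.

These charges can be represented by edges. Form $G^+$ from $G$ by adding a vertex $s$ and, for each $i\in[k]$, an edge $e_i=st_i$ of cost $c(e_i)=p_i\sigma_i\lambda_i$. Parallel edges are allowed. The minimum $r$-$s$ cut problem in $G^+$ is the 0-1 program (3.1) of [3], with the deletion of $e_i$ corresponding to $y_i=0$. The next statement is thus Lemma 3.1 of [3], which is proved there by a second Gomory–Hu argument.

**Lemma 3.1** *Let $z^*$ be the optimal value of the stochastic min-cut problem. Then $G^+$ has an $r$-$s$ cut of cost at most $2z^*$.*

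*Proof* Let $F,F_1,\dots,F_k$ be optimal for (1.2), and put $I=\{i:\lambda_i\ge2c(F_i)\}$. Take a minimum cut in $G$ separating $r$ from all $t_i$, $i\in I$, together with the edges $e_i$, $i\notin I$. A simple $r$-$s$ path consists of an $r$-$t_i$ path in $G$ followed by $e_i$, for some $i$, so it meets this set. By Lemma 2.1 and the definition of $I$, the cost of the set is
$$
\lambda(I)+\sum_{i\notin I}p_i\sigma_i\lambda_i
\;\le\;2c(F)+2\sum_{i\notin I}p_i\sigma_i\,c(F_i)\;\le\;2z^*. \qquad\square
$$

> **Algorithm $\mathcal A_{\mathsf{SMC}}$**
>
> 1. Compute $\lambda_1,\dots,\lambda_k$ and build $G^+$.
> 2. Find a minimum $r$-$s$ cut $D$ in $G^+$.
> 3. Return the first stage $A=D\cap E$ and, for each scenario $i$, a minimum $r$-$t_i$ cut $A_i$ in $G\setminus A$.

**Fig. 2** An algorithm for the stochastic problem using $2k+1$ minimum cuts.

**Theorem 3.2** *Algorithm $\mathcal A_{\mathsf{SMC}}$ returns a feasible solution to the stochastic min-cut problem whose cost is at most twice the optimum.*

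*Proof* Feasibility is ensured by Step 3. If $e_i\notin D$, then $A$ separates $t_i$ from $r$ in $G$, since otherwise some $r$-$s$ path would avoid $D$. In this case $c(A_i)=0$. If $e_i\in D$, then $p_i\sigma_i c(A_i)\le p_i\sigma_i\lambda_i=c(e_i)$. Hence
$$
c(A)+\sum_{i\in[k]}p_i\sigma_i\,c(A_i)\;\le\;c(A)+\sum_{i:\,e_i\in D}c(e_i)\;=\;c(D)\;\le\;2z^*,
$$
where the last inequality is Lemma 3.1. □

## 4 Conclusions

The factor 2 for robust min-cut does not depend on any structure of minimum cuts. Lemma 2.1 applies to second-stage sets that need not be minimum and may cross arbitrarily, and it serves the worst-case and expected-cost objectives alike.

The argument does use that the graph is undirected and that each scenario has one terminal. If a scenario has several terminals, some may already be cut off when it is selected. The boundary of the newly separated part then need not cost as much as a minimum cut for the whole scenario, so that setting would require a further idea.
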